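# On the optimality of a marginal range filter for sufficient variable screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** When features are dependent, marginal screening is usually followed by conditional or iterative steps. We ask how much these steps can gain. We consider a bounded regression function of $s$ out of $p$ features, independent additive noise of unknown law, and a design satisfying overlap and endpoint mass conditions. Motivated by the tail behavior of the log odds ratio filter, we propose a marginal filter that runs in time linear in $p$. With high probability it discards every inactive feature and retains every feature that moves the range of the regression function by $\Delta$. For binary features, noise scale $\sigma$ and $2^{-s/4}\le\Delta\le1/2$, it needs $e^{O(\Psi)}\log p$ observations, where $\Psi=s+s\Delta^{-1/2}\log(1+\sigma s\Delta^{-1/2})$. For $s\ge40$ and large $p$, no stagewise procedure improves the order of this exponent in the worst case, even if every active feature moves the range by $\Delta$. A matching bound holds for statistical query algorithms. If noisy sparse parities are hard, the lower bound extends to all algorithms of any given polynomial running time, in a smaller range of $(s,\Delta)$.

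**MSC2020 subject classifications:** Primary 62G08, 62C20; secondary 68Q32.

**Keywords and phrases:** Feature screening, log odds ratio, sufficient variable screening, computational lower bounds.

**Contents:** 1 Introduction. 2 Sufficient variable screening. 3 Range filter. 4 Theory. 5 Discussions. Appendix. References.

## 1. Introduction

Variable screening reduces a very large collection of features to a short list before a model is fitted. Sure independence screening [9] ranks the features by their correlation with the response. Model-free versions use distance correlation [15] or the Kolmogorov statistic [16] instead. These methods are fast because they examine one feature at a time. Their guarantees, including recent ones [7], assume that the active features have large marginal scores.

This assumption can fail when the features are dependent. An active feature may be nearly independent of the response, while many inactive features inherit a strong association with it. Iterative screening [9] and sufficient variable screening [23] were designed for this situation. Yang, Wu and Yin [22] developed a sufficient screening framework for univariate dependence measures, in which a second step adds features associated with those found marginally. They also introduced the log odds ratio filter, which is sensitive to the tails of the response. Their theorems assume a gap between population scores at each step, and do not show that the two steps together cover the active set.

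Other guarantees rest on other assumptions. The forward procedure of [1] requires that every insufficient set can be improved by a fixed amount through one more feature. The method of [17] requires marginally strong proxies. Search over subsets [8] avoids such assumptions at a cost exponential in $s\log p$. In learning theory, [13, 6] assume a randomly perturbed design, and [12] characterizes query complexity under product designs. These results leave open what an efficient procedure can achieve uniformly over dependent designs, and whether it must look beyond the marginal distributions.

In this paper, we answer both questions for the features that move the range of a bounded regression function. Define

$$
\Psi(s,\Delta,\sigma)=s+\frac{s}{\sqrt\Delta}\log\Big(1+\frac{\sigma s}{\sqrt\Delta}\Big). \tag{1.1}
$$

Consider binary features with overlap, and additive noise of unknown law and scale $\sigma$. In the parameter ranges given in Section 4, the sample size needed to retain efficiently all features that move the range by $\Delta$ is

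$$
n=e^{\Theta(\Psi(s,\Delta,\sigma))}\log p .
$$

The upper bound is attained by a single marginal pass, which also excludes every inactive feature. It has a version for continuous features. The lower bound is unconditional for stagewise procedures, which include those of [9, 1, 22]. It has an unconditional counterpart for statistical query algorithms, and it holds for general polynomial-time algorithms if noisy sparse parities are hard. Exhaustive search needs only $e^{O(s)}(1+\sigma)^4\log p$ observations, so the second term of (1.1) describes a computational cost.

Several ingredients come from other areas. Conditional endpoints are unaffected by endogeneity in frontier models [2], where a constraint on the mass near the endpoint is also used. Light tails are used to overcome confounding in [11, 19]. Endpoint estimation under known noise is studied in [10], and with Chebyshev polynomials and moment matching in [5]; see also [20]. We cancel the unknown noise by the cross-relation device of blind channel identification [21]. The query bound follows the Fourier argument of [3]. Our contribution is the law (1.1), with matching upper and lower bounds in all three parameters.

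Section 2 gives the framework and the classes of algorithms. Section 3 derives the range filter from the log odds ratio filter. Section 4 states the main results, and Section 5 discusses their limits. All proofs are in the appendix. The letters $c,C$ denote positive absolute constants.

## 2. Sufficient variable screening

### 2.1. Framework

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_p)$ and

$$
Y=f(\mathbf X_{\mathcal A})+\varepsilon,\qquad \varepsilon\perp\!\!\!\perp\mathbf X,\qquad 0\le f\le1,\qquad |\mathcal A|\le s. \tag{2.1}
$$

The active set $\mathcal A$, the function $f$ and the laws of $\mathbf X$ and $\varepsilon$ are unknown. The bound on $f$ fixes the unit of the response.

Each feature is cut by a fixed partition into at most $H$ slices, and $\tilde X_j$ denotes the slice containing $X_j$. For a feature with finitely many values we take $\tilde X_j=X_j$. Let $\mu_{jh}$ be the law of $f(\mathbf X_{\mathcal A})$ given $\tilde X_j=h$, and let $[a_{jh},b_{jh}]$ be the smallest closed interval carrying it. We define the *range effect* of $X_j$, and the target of screening, by

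$$
\omega_j=\max_{h,h'}\max\{|b_{jh}-b_{jh'}|,\ |a_{jh}-a_{jh'}|\},\qquad \mathcal A_\Delta=\{j:\omega_j\ge\Delta\}. \tag{2.2}
$$

Suppose that $j\notin\mathcal A$ and that each slice of $X_j$ has positive probability given $\mathbf X_{\mathcal A}$. Then the laws $\mu_{jh}$ have the same null sets, so $\omega_j=0$, however strongly $X_j$ and $Y$ are associated.

For discrete active features with full support, $b_{jh}=\max\{f(x):x_j=h\}$, and similarly for $a_{jh}$. Thus $\omega_j$ does not depend on the design. In an additive model it is the oscillation of the $j$th component. If $f$ has a unique maximizer whose value exceeds all other values by $\Delta$, then $\mathcal A_\Delta=\mathcal A$, whatever interactions $f$ contains. In that case screening for $\mathcal A_\Delta$ is sufficient screening in the sense of [22]. In contrast, a parity of two or more features has no range effects.

### 2.2. Algorithms

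A *stagewise procedure* lists features one at a time. At each step it scores every unlisted feature $j$ and lists the best one, breaking ties by index. The score may be any function of $j$, the $j$th data column, the responses, the indices and columns already listed, and independent randomization. Its computation time is unrestricted.

The features retained by marginal filters, by iterative screening [9], by forward selection [1] and by the SVS-I and SVS-II procedures of [22] are contained in lists of this kind. The ensembles of [22] are covered by letting the dependence measures take turns.

A *statistical query algorithm* [14] with tolerance $\delta$ adaptively chooses functions $\psi(\mathbf X,Y)$ with values in $[-1,1]$. For each one it receives some number within $\delta$ of $E\psi$. A query may involve all $p$ features, and $\delta^{-2}$ plays the role of the sample size.

## 3. Range filter

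### 3.1. Motivation

**Example 1.** Let $X_1,X_2$ be independent fair signs. For $j\ge3$ let $X_j=X_2e_j$, where the $e_j$ are independent signs with $\Pr(e_j=1)=3/4$. Take $f=\Delta\mathbb 1(X_1=1)+\frac12\mathbb 1(X_2=1)$ and standard normal noise. As $\Delta\to0$, the feature $X_1$ becomes independent of everything else, while the other dependences persist. For small $\Delta$, the population Kolmogorov filter therefore ranks $X_1$ last, and so does either second step of [22] based on it. The range effects are $\omega_1=\Delta$, $\omega_2=1/2$, and $\omega_j=0$ for $j\ge3$.

The log odds ratio statistic can detect range effects. Let $\operatorname{logit}_\tau$ be the logit of a probability truncated to $[\tau,1-\tau]$, and let $\hat F_{jh}$ be the empirical distribution function of $Y$ in slice $h$ of $X_j$. For a fixed partition, the statistic of [22] is

$$
\widehat R_j=\max_{h,h'}\sup_y\big|\operatorname{logit}_\tau\hat F_{jh}(y)-\operatorname{logit}_\tau\hat F_{jh'}(y)\big| .
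$$

**Proposition 1.** *Assume (2.1) and conditions (C1) and (C2) of Section 4.1. Let $0<\tau\le1/4$, let $y_\pm$ be the $(1-\tau)$-quantile of $\pm\varepsilon$, and put $\rho(\tau)=\tau^{-1}\min_\pm\Pr(\pm\varepsilon>y_\pm-\eta)$. With probability at least $1-9pHe^{-n\kappa\tau/16}$,*

$$
\widehat R_j\le2\log(1/\kappa)+7\ \ \text{for all } j\notin\mathcal A,\qquad \widehat R_j\ge\log\{w\rho(\tau)\}-7\ \ \text{for all } j\in\mathcal A_{2\eta}.
$$

For normal or bounded noise, $\rho(\tau)\to\infty$ as $\tau\to0$. If $\tau\to0$ and $n\tau/\log p\to\infty$, with the other parameters fixed, the log odds ratio filter then separates $\mathcal A_{2\eta}$ from all inactive features without a second step.

This guarantee has two weaknesses. It is empty for Cauchy noise, where $\rho$ stays bounded. For binary features and standard normal noise, it asks for $\log(n/\log p)$ of order $s^2/\Delta^2$, which is much larger than (1.1). We remove both weaknesses by estimating $\omega_j$ directly.

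### 3.2. Proposed methodology

Write $\varphi_\alpha$ for the characteristic function of a law $\alpha$, and $b(\alpha)$ for its right endpoint. The characteristic function of $Y$ in slice $h$ is $\varphi_{jh}=\varphi_{\mu_{jh}}\varphi_\varepsilon$. Hence, for any noise,

$$
\varphi_{jh}\,\varphi_{\mu_{jh'}}=\varphi_{jh'}\,\varphi_{\mu_{jh}}. \tag{3.1}
$$

We fit two laws to this relation and read off the difference of their endpoints.

The inputs are a resolution $\eta\in(0,1]$, a mass $w\in(0,1/2]$ and a noise scale $\sigma>0$. With $T_m$ the Chebyshev polynomial of degree $m$, set

$$
\ell=\log_2(8/w^2),\quad z=\sigma\ell/\sqrt\eta,\quad r=\min\{1,\max(\eta,4z^2)\},\quad M=\lceil2\ell/\sqrt{\eta r}\,\rceil,
$$

$$
\theta=\min\{1,2/(M\sigma)\},\quad t_k=k\theta/2,\quad \gamma^{-1}=2M\max\{T_{2M}(1/\theta),\,e^{3Mr/2}\}.
$$

Let $\mathcal G$ be the set of multiples of $\eta/\lceil4M/\gamma\rceil$ in $[0,1]$. Let $\mathcal P$ be the set of laws $\alpha$ on $\mathcal G$ that give mass at least $w$ to $[b(\alpha)-\eta,b(\alpha)]$. For a complex number $v$, put $\|v\|=\max(|\Re v|,|\Im v|)$.

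**Range filter:**

1. For each $j$ and $h$, compute the empirical characteristic function $\hat\varphi_{jh}$ of $Y$ in slice $h$.
2. For each pair $h,h'$, minimize
$$
\max_{1\le k\le M}\big\|\hat\varphi_{jh}(t_k)\varphi_{\alpha'}(t_k)-\hat\varphi_{jh'}(t_k)\varphi_{\alpha}(t_k)\big\| \tag{3.2}
$$
over $\alpha,\alpha'\in\mathcal P$, and record $|b(\alpha)-b(\alpha')|$.
3. Repeat with $-Y$ in place of $Y$. Let $\hat\omega_j$ be the largest value recorded for feature $j$, and return $\widehat{\mathcal A}=\{j:\hat\omega_j>3\eta\}$.

The set $\mathcal P$ is the union over $b\in\mathcal G$ of the polytopes $\{\alpha:\alpha[0,b]=1,\ \alpha[b-\eta,b]\ge w\}$. Step 2 therefore consists of $|\mathcal G|^2$ linear programs. Since $|\mathcal G|=O(\gamma^{-4})$, the total cost is $p$ times a polynomial in $n$, $H$ and $1/\gamma$.

## 4. Theory

### 4.1. Regularity conditions

**(C1)** For some $\kappa>0$ and all $j,h$, we have $\Pr(\tilde X_j=h\mid\mathbf X_{\mathcal A\setminus\{j\}})\ge\kappa$ almost surely.

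**(C2)** Every $\mu_{jh}$ gives mass at least $w$ to each of $[a_{jh},a_{jh}+\eta]$ and $[b_{jh}-\eta,b_{jh}]$.

**(C3)** $|\varphi_\varepsilon(t)|\ge1/2$ for $|t|\le1/\sigma$.

Condition (C1) is an overlap condition. It does not restrict the joint dependence among the inactive features. For discrete features it implies (C2) for every $\eta$, with $w=\kappa^{s+1}$, by the chain rule.

For features in $[0,1]$ with $H\ge2$ equal slices, suppose that every $\mathbf X_{\mathcal A\cup\{j\}}$ has a density between $\lambda$ and $1/\lambda$, and that $f$ is $L$-Lipschitz in the maximum norm. Then (C1) and (C2) hold with $\kappa=\lambda^2/H$ and $w=\lambda\min(\eta/L,1/H)^{s+1}$.

Every noise law satisfies (C3) for some $\sigma$. No moments, symmetry or density are needed.

### 4.2. Sure screening property

**Theorem 1.** *Assume (2.1) and (C1)–(C3). With probability at least $1-5pHM\exp(-n\kappa\gamma^2/512)$,*

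$$
\max_j|\hat\omega_j-\omega_j|\le3\eta\qquad\text{and}\qquad\{j:\omega_j>6\eta\}\subseteq\widehat{\mathcal A}\subseteq\mathcal A .
$$

*Moreover, $2M\le\gamma^{-1}\le\eta^{-1}\exp\{18\Psi(\ell,\eta,\sigma)\}$.*

Let $\mathcal M=\mathcal M(p,s,\sigma)$ be the class of models (2.1) that satisfy (C3), have $\mathbf X\in\{-1,1\}^p$, and have $\Pr(X_j=h\mid\mathbf X_{-j})\ge1/4$ for all $j,h$. From now on $\Psi=\Psi(s,\Delta,\sigma)$ and $p\ge2s$.

**Corollary 1.** *Let $2^{-s/4}\le\Delta\le1/2$ and $n\ge e^{C\Psi}\log p$. Under every model in $\mathcal M$, the range filter with $\eta=\Delta/7$ and $w=4^{-s-1}$ satisfies*

$$
\Pr(\mathcal A_\Delta\subseteq\widehat{\mathcal A}\subseteq\mathcal A)\ge1-1/p .
$$

When $\mathcal A_\Delta=\mathcal A$, one marginal pass thus recovers the active set exactly.

The filter belongs to both classes of Section 2.2. Listing the $s$ largest scores $\hat\omega_j$ is stagewise. Also, the proof uses the data only through approximations of $\varphi_{jh}(t_k)$ to within $\gamma/8$. In the setting of Corollary 1, these can be obtained from $pe^{O(\Psi)}$ queries of tolerance $e^{-O(\Psi)}$.

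### 4.3. Optimality

**Theorem 2.** *Let $s\ge40$, $2^{-s/4}\le\Delta\le1/2$ and $\sigma>0$. Consider a procedure that returns a list $\mathcal L$ of at most $\sqrt p$ features. In each case below, there is a model in $\mathcal M$ with $|\mathcal A|=s$ and $\mathcal A_\Delta=\mathcal A$ for which the stated bound holds.*

*(i) If the procedure is stagewise and $n\le e^{c\Psi}\log p$, then*

$$
\Pr(\mathcal L\cap\mathcal A\ne\emptyset)\le2sp^{-1/8}.
$$

*(ii) If the procedure makes $N$ statistical queries of tolerance $\delta\ge e^{-c\Psi}$, then for some valid answers to its queries,*

$$
\Pr(\mathcal L\cap\mathcal A\ne\emptyset)\le sp^{-1/2}+2^{s+2}N\delta^{-2}(s/p)^{s/20}.
$$

*When $\sigma=1$, the noise in these models can be taken to be standard normal.*

For large $p$, a stagewise procedure below the threshold is thus unlikely to find even one active feature. A query algorithm at the corresponding tolerance needs of order $p^{s/20}$ queries when the other parameters are fixed.

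To cover arbitrary algorithms we use the conjectured hardness of noisy sparse parities; see [18] for this problem and an algorithm whose exponent is linear in the sparsity. Write $\chi_S(x)=\prod_{j\in S}x_j$. A draw from a fixed distribution counts as one step of computation.

**(SP)** For every $K$ there is a $k$ with the following property. Fix $\beta\in(0,1/2)$, and let $S$ be a uniformly random $k$-subset of $\{1,\dots,p\}$. Consider independent examples in which $x$ is uniform on $\{-1,1\}^p$ and the label $\chi_S(x)$ is flipped with probability $\beta$. Every randomized algorithm running in time $O(p^K)$ has advantage $o(1)$ in distinguishing these from examples with independent fair labels.

**Theorem 3.** *Assume (SP). For every $K$ there is a $c_K>0$ such that the following holds. Fix $s\ge1/c_K$, $2^{-c_Ks}\le\Delta\le1/2$ and $\sigma>0$. If an algorithm runs in time $O(p^K)$, uses $n\le e^{c_K\Psi}\log p$ observations and returns a list $\mathcal L$ of at most $\sqrt p$ features, then*

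$$
\inf_{\mathcal M}\Pr(\mathcal A_\Delta\subseteq\mathcal L)\to0\qquad\text{as }p\to\infty .
$$

The constant in the running time may depend arbitrarily on $s,\Delta,\sigma$. Theorem 3 concerns the same task as Corollary 1. Unlike Theorem 2, it uses models that also have active features outside $\mathcal A_\Delta$.

Without a restriction on the algorithm, the problem can be much easier.

**Proposition 2.** *Let $2^{-s/4}\le\Delta\le1/2$ and $n\ge e^{Cs}(1+\sigma)^4\log p$. Under every model in $\mathcal M$, a search over all sets of $s$ features finds one that contains $\mathcal A_\Delta$, with probability at least $1-1/p$.*

The exponent (1.1) has three regimes.

| Noise scale | Order of $\Psi$ |
|---|---|
| $\sigma\le\Delta/s$ | $s$ |
| $\Delta/s\le\sigma\le\sqrt\Delta/s$ | $\sigma s^2/\Delta$ |
| $\sigma\ge\sqrt\Delta/s$ | $s\Delta^{-1/2}\log(1+\sigma s\Delta^{-1/2})$ |

In the first regime, the exponent of the range filter has the same order as that in Proposition 2. For fixed $\Delta$ and $\sigma$, the efficient sample size is $s^{\Theta(s)}\log p$, while exhaustive search needs only $e^{O(s)}\log p$.

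## 5. Discussions

Under overlap, dependence among the features can change the conditional distribution of the regression function, but it cannot move the endpoints of that distribution. This explains why the log odds ratio filter can screen sufficiently on its own under light-tailed noise. The range filter extracts the same information under any noise law. Over the class $\mathcal M$, second steps, iteration and ensembles cannot improve the order of its exponent.

The results have several limits. They require additive noise and a bounded regression function, so they do not cover linear models with normal features. They say nothing about retaining active features with $\omega_j=0$. Optimality is proved for binary features, up to constants in the exponent. Finally, these are worst-case statements with large constants. Iterative methods may do far better on a particular model, and we have not studied the filter numerically. The leading constant in the exponent and the range $\Delta<2^{-s/4}$ remain open.

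## Appendix: Proofs

We use the following consequences of $T_m(\cosh u)=\cosh mu$:

$$
\tfrac12(1+\sqrt{2x})^m\le T_m(1+x)\le e^{m\sqrt{2x}}\quad(x\ge0),\qquad T_m(x)\le(2x)^m\quad(x\ge1). \tag{A.1}
$$

By (C1) and Chernoff's inequality, a given slice contains at least $n\kappa/2$ observations, except with probability $e^{-n\kappa/8}$.

### A.1. Proof of Proposition 1

Let $F_{jh}$ be the distribution function of $Y$ in slice $h$, and let $R_j$ be the population version of $\widehat R_j$.

*Inactive features.* Let $j\notin\mathcal A$ and $e_h=\Pr(\tilde X_j=h\mid\mathbf X_{\mathcal A})\in[\kappa,1]$. The odds of $Y\le y$ in slice $h$ are $E\{e_h\mathbb 1(Y\le y)\}/E\{e_h\mathbb 1(Y>y)\}$. They lie within a factor $1/\kappa$ of the unconditional odds. Truncation does not increase differences of logits, so $R_j\le2\log(1/\kappa)$.

*Features in $\mathcal A_{2\eta}$.* Suppose that $b_{jh}-b_{jh'}\ge2\eta$, and put $y=b_{jh'}+y_+$. Then $1-F_{jh'}(y)\le\tau$, while (C2) gives $1-F_{jh}(y)\ge w\tau\rho(\tau)$. Since $w\tau\rho(\tau)\le1/2$, we obtain $R_j\ge\log\{w\rho(\tau)\}$. Lower endpoints are handled in the same way, using left limits.

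*Sampling error.* Let $\hat U$ be the empirical distribution function of $n'$ uniform variables. By Chernoff's inequality, $u/2\le\hat U(u)\le2u$ at all points $u=\min(2^i\tau,1)$, $i\ge0$, except with probability $4e^{-n'\tau/8}$. By monotonicity, $(\hat U(u)\vee\tau)/(u\vee\tau)$ then lies in $[1/4,4]$ for every $u$. The same argument applies to the upper tail.

The function $\operatorname{logit}_\tau u$ differs from $\log(u\vee\tau)-\log((1-u)\vee\tau)$ by at most $\log(4/3)$. By the quantile transform, a slice with $n'$ observations therefore satisfies

$$
\sup_y|\operatorname{logit}_\tau\hat F_{jh}-\operatorname{logit}_\tau F_{jh}|\le2\log4+2\log(4/3)<3.5,
$$

except with probability $8e^{-n'\tau/8}$. A union bound over the slices gives $\max_j|\widehat R_j-R_j|\le7$ with the stated probability. ∎

### A.2. Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *Let $\lambda,\lambda'$ be laws on $[0,2]$, and let $b=b(\lambda)$. If $\lambda[b-2\eta,b]\ge w^2$ and $b(\lambda')\le b-3\eta$, then*

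$$
\max_{1\le k\le M}|\varphi_\lambda(t_k)-\varphi_{\lambda'}(t_k)|\ge2\gamma .
$$

*Proof.* Note that $\eta\le r\le1$ and $\theta\le1$. Define

$$
u(x)=1+\frac2{\theta^2}\sin\frac{\theta x}4\,\sin\frac{\theta(6r-x)}4=1+\frac1{\theta^2}\Big\{\cos\frac{\theta(x-3r)}2-\cos\frac{3\theta r}2\Big\},
$$

and let $P=T_M\circ u$.

On $[-2,0]$ the first sine lies in $[-\theta/2,0]$ and the second in $[0,2\theta]$. Hence $|u|\le1$ and $|P|\le1$ there. On $[0,3\eta]$ both arguments lie in $[0,\pi/2]$, so $P\ge1$. On $[\eta,3\eta]$, the inequality $\sin x\ge2x/\pi$ gives $u-1\ge3\eta r/(2\pi^2)\ge\eta r/8$. By (A.1) and the inequality $1+x\ge2^x$ on $[0,1]$,

$$
P\ge\tfrac12(1+\sqrt{\eta r}/2)^M\ge2^{\ell-1}=4/w^2\qquad\text{on }[\eta,3\eta].
$$

With $v=b-3\eta$, it follows that

$$
\int P(x-v)\,d(\lambda-\lambda')(x)\ge(4-1)-1=2. \tag{A.2}
$$

On the whole line, $1-2\theta^{-2}\le u\le1+9r^2/8$. The identity $T_M(2\theta^{-2}-1)=T_{2M}(1/\theta)$ and (A.1) give $\sup|P|\le1/(2M\gamma)$. Now $P(\cdot-v)$ is a trigonometric polynomial with frequencies $0,\pm t_1,\dots,\pm t_M$, and each coefficient has modulus at most $\sup|P|$. The constant term cancels in (A.2). The left side of (A.2) is therefore at most $\gamma^{-1}\max_k|\varphi_\lambda(t_k)-\varphi_{\lambda'}(t_k)|$. ∎

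*Proof of Theorem 1.* In a slice with $n'$ observations, Hoeffding's inequality for the real and imaginary parts gives

$$
\Pr\{|\hat\varphi_{jh}(t)-\varphi_{jh}(t)|>\gamma/8\}\le4e^{-n'\gamma^2/256}.
$$

With the stated probability, all these errors at $t_1,\dots,t_M$ are thus at most $\gamma/8$. We work on this event. Fix $j,h,h'$, and write $\mu=\mu_{jh}$ and $\mu'=\mu_{jh'}$.

Round $\mu$ and $\mu'$ down to $\mathcal G$. The rounded laws belong to $\mathcal P$, by (C2) and because $\eta$ is a multiple of the mesh. Since $t_k\le M/2$ and the mesh is at most $\gamma/(4M)$, rounding changes a characteristic function at $t_k$ by at most $\gamma/8$. By (3.1), the minimum of (3.2) is at most $\gamma/2$.

For a minimizer $(\alpha,\alpha')$ we therefore have, at every $t_k$,

$$
|\varphi_\varepsilon|\,|\varphi_{\mu*\alpha'}-\varphi_{\mu'*\alpha}|=|\varphi_{jh}\varphi_{\alpha'}-\varphi_{jh'}\varphi_\alpha|\le\sqrt2\,\gamma/2+\gamma/4<\gamma .
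$$

As $t_k\le1/\sigma$, condition (C3) gives $|\varphi_{\mu*\alpha'}-\varphi_{\mu'*\alpha}|<2\gamma$. Each of the two convolutions has mass at least $w^2$ within $2\eta$ of its right endpoint. By Lemma 1, applied in both orders, their right endpoints differ by less than $3\eta$. Endpoints add under convolution, so

$$
\big|\{b(\alpha)-b(\alpha')\}-(b_{jh}-b_{jh'})\big|<3\eta .
$$

The same argument applies on the same event to $-Y=(1-f)+(-1-\varepsilon)$. Hence $|\hat\omega_j-\omega_j|\le3\eta$. The inclusions follow because $\omega_j=0$ for $j\notin\mathcal A$.

It remains to bound $\gamma^{-1}$. Since $\ell\ge5$, we have $M\le3\ell/\sqrt{\eta r}$ and $2M\le6\ell/\eta\le e^\ell/\eta$.

If $z\le1/2$, then $r\ge4z^2$, so $M\sigma\le3/2$ and $\theta=1$. In this case $T_{2M}(1/\theta)=1$ and

$$
Mr\le3\ell\sqrt{r/\eta}\le3\ell+6\ell z/\sqrt\eta\le3\ell+12\ell\eta^{-1/2}\log(1+z).
$$

If $z>1/2$, then $r=1$, $M\le3\ell/\sqrt\eta$ and $1/\theta\le2z$. Both $T_{2M}(1/\theta)\le(4z)^{2M}$ and $e^{3M/2}$ are then at most $(1+z)^{4M}$. The stated bound follows in either case. ∎

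*Proof of Corollary 1.* Here $\kappa=1/4$, $H=2$, $\ell=4s+7$ and $1/\eta\le7\cdot2^{s/4}$. Since $\log(1+ax)\le a\log(1+x)$ for $a\ge1$, we have $\Psi(\ell,\eta,\sigma)\le C\Psi$. Thus $2M\le\gamma^{-1}\le e^{C\Psi}$, and Theorem 1 applies. ∎

### A.3. A least favorable model

We first choose the noise. Put $\Omega=4/\sigma$ and $y_0=\pi/(2\Omega)$. Let $g_0(y)=(1-\cos\Omega y)/(\pi\Omega y^2)$ be the Fejér density, and set

$$
g(y)=\{g_0(y-y_0)+g_0(y+y_0)\}/2 .
$$

Its characteristic function is $(1-|t|/\Omega)_+\cos(y_0t)$, so (C3) holds. The two numerators are $1\mp\sin\Omega y$, so $(1+y^2)g(y)$ is bounded above and away from zero.

Bernstein's inequality [4, Chapter 11] states that $\|u'\|_1\le\Omega\|u\|_1$ for an integrable $u$ whose Fourier transform is supported in $[-\Omega,\Omega]$. Hence $\|g^{(m)}\|_1\le\Omega^m$ for all $m$.

Below, $E_U$ denotes the average over $\{-1,1\}^s$, and $\mathbf 1=(1,\dots,1)$.

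**Lemma 2.** *Let $s\ge40$, $2^{-s/4}\le\Delta\le1/2$ and $D=\lfloor s/20\rfloor$. There are functions $f_0,f_1,W$ on $\{-1,1\}^s$ and a finite signed measure $\xi$ with the following properties.*

*(a) $0\le f_0\le1-\Delta$, and $f_1=f_0$ except that $f_1(\mathbf 1)=1$.*

*(b) $1/2\le W\le3/2$ and $E_UW=1$.*

*(c) For every function $P$ and every $|S|\le D$,*

$$
E_U\{W\chi_SP(f_1)\}=E_U\{\chi_SP(f_0)\}+\int P\,d\xi,
$$

*and the first term on the right vanishes if $S\ne\emptyset$.*

*(d) $\|\xi*g\|_1\le\nu:=2^{-s/2}e^{-c\Psi}$.*

*If $\sigma=1$, the same holds with the standard normal density in place of $g$.*

*Proof. Step 1: a partition that small sets of features cannot detect.* Choose $\lfloor s/4\rfloor$ subsets $V_l$ of $\{1,\dots,s\}$ independently and uniformly. The symmetric difference of any nonempty subfamily is uniform. By the entropy bound for binomial sums, it has size at most $2D$ with probability at most $2^{-0.53s}$. By a union bound, some choice makes all these symmetric differences larger than $2D$.

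For this choice, the signs $\chi_{V_l}$ divide the cube into $q=2^{\lfloor s/4\rfloor}$ cells, with indicators $q^{-1}\prod_l(1\pm\chi_{V_l})$. The cells have equal size, and $\chi_S$ has mean zero on each of them whenever $0<|S|\le2D$.

Let $\Gamma=\sum_{|S|\le D}\chi_S$. This sum has at most $2^{0.29s}$ terms. For $|S|\le D$, the product $\Gamma\chi_S$ has mean one on each cell.

*Step 2: extrapolation.* Let $R\in[\Delta,1/2]$, to be chosen below, and put $m=\lfloor(s/8)\sqrt{R/\Delta}\rfloor$. Then $m\ge5$ and $m+2\le(s/8)2^{s/8}+2\le q$.

Let $v_0,\dots,v_m$ be the extremal points of $T_m$ in $[-1,1]$, mapped affinely onto $[1-\Delta-R,1-\Delta]$. Let $L_0,\dots,L_m$ be their Lagrange polynomials. The signs of $L_i(1)$ agree with the alternating values of $T_m$ at these points. Therefore

$$
\sum_i|L_i(1)|=T_m(1+2\Delta/R)\le e^{s/4}\le2^{0.37s}.
$$

Define $\xi=2^{-s}\{\delta_1-\sum_iL_i(1)\delta_{v_i}\}$, where $\delta_v$ is the unit mass at $v$. This measure annihilates all polynomials of degree at most $m$. Its total variation is at most $2^{1-0.63s}\le2^{-0.6s}$.

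*Step 3: the model.* Choose distinct cells $B_0,\dots,B_m$ that do not contain $\mathbf 1$. Set $f_0=v_i$ on $B_i$ and $f_0=v_0$ on all other cells, and define $f_1$ by (a). Put $d_i=L_i(1)-\mathbb 1(i=0)$ and

$$
W=1-2^{-s}q\,d_i\,\Gamma\quad\text{on }B_i,\qquad W=1\quad\text{elsewhere}.
$$

Then $|W-1|\le2\cdot2^{(-1+0.25+0.37+0.29)s}\le1/2$. For $|S|\le D$, Step 1 gives

$$
E_U\{W\chi_SP(f_1)\}-E_U\{\chi_SP(f_0)\}=2^{-s}\Big\{P(1)-P(v_0)-\sum_id_iP(v_i)\Big\}=\int P\,d\xi .
$$

Since $f_0$ is constant on cells, (c) follows. Taking $P=1$ and $S=\emptyset$ gives $E_UW=1$, which completes (b).

*Step 4: the effect of the noise.* The support of $\xi$ lies within distance $R$ of a single point. Taylor's formula about that point, with the remainder bounded in $L^1$, gives

$$
\|\xi*g\|_1\le2^{-0.6s}\min\Big\{1,\frac{R^{m+1}\|g^{(m+1)}\|_1}{(m+1)!}\Big\}. \tag{A.3}
$$

Let $\zeta=\sigma s/\sqrt\Delta$. By Bernstein's inequality and $(m+1)!\ge\{(m+1)/e\}^{m+1}$, the second entry of the minimum is at most $(32e\sqrt R/\zeta)^{m+1}$. We distinguish three cases.

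- If $\zeta<240\sqrt\Delta$, take $R=\Delta$. Here $\Psi\le241s$, so the first entry suffices.
- If $240\sqrt\Delta\le\zeta\le240/\sqrt2$, take $R=(\zeta/240)^2$. The second entry is at most $e^{-(m+1)}$, and $m+1\ge s\zeta/(1920\sqrt\Delta)$.
- If $\zeta>240/\sqrt2$, take $R=1/2$. The second entry is at most $(62/\zeta)^{m+1}\le(1+\zeta)^{-(m+1)/6}$, and $m+1\ge s/(12\sqrt\Delta)$.

In each case (A.3) yields (d).

For the standard normal density, the Hermite identities and the Cauchy–Schwarz inequality give $\|g^{(m+1)}\|_1\le\sqrt{(m+1)!}$. Take $R=1/2$. Then (A.3) is at most $2^{-0.6s}/\sqrt{(m+1)!}$, with $m+1\ge\max\{6,s/(12\sqrt\Delta)\}$. This gives (d) for $\sigma=1$. ∎

We also need a bound on locating one weakly dependent feature.

**Lemma 3.** *Under $P_0$, let the features be independent fair signs, independent of $Y$. Let $j^*$ be uniform on a set of $p'$ indices. Given $j^*$, draw $n$ independent observations from a law whose density with respect to $P_0$ has second moment at most $1+\nu$. Any data-based list of at most $d$ indices contains $j^*$ with probability at most $\{(1+\nu)^nd/p'\}^{1/2}$.*

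*Proof.* If the data were drawn from $P_0$, the probability would be at most $d/p'$. The likelihood ratio of the sample has second moment at most $(1+\nu)^n$. Apply the Cauchy–Schwarz inequality. ∎

### A.4. Proof of Theorem 2

Place $s$ active features at uniformly random distinct positions. Give them density $W$ with respect to the uniform law, and let the other features be independent fair signs. Let $Y=f_1(\mathbf X_{\mathcal A})+\varepsilon$, where $\varepsilon$ has density $g$. By (a) and (b), each of these models belongs to $\mathcal M$ and has $\mathcal A_\Delta=\mathcal A$. It suffices to prove the bounds on average over the positions.

For $S\subseteq\mathcal A$, put $g_S(y)=E_U\{W\chi_S\,g(y-f_1)\}$. Then $g_\emptyset$ is the density of $Y$, and $|g_S|\le g_\emptyset$. Let $P_0$ be as in Lemma 3, with $Y$ having density $g_\emptyset$. The model has density

$$
1+\sum_{\emptyset\ne S\subseteq\mathcal A}\chi_S(x)\,g_S(y)/g_\emptyset(y) \tag{A.4}
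$$

with respect to $P_0$. By (c) and (d), for $0<|S|\le D$,

$$
\int g_S^2/g_\emptyset\le\|g_S\|_1=\|\xi*g\|_1\le\nu. \tag{A.5}
$$

*(i)* Suppose that the $i$th active feature is the first active feature to be listed. Delete the other $s-1$ active features and rerun the procedure with the same randomization. By the definition of a stagewise procedure, the two runs agree up to and including the step that lists the $i$th active feature.

Condition on the deleted positions. By (A.4) and (A.5), the remaining data satisfy the assumptions of Lemma 3 with $p'=p-s+1\ge p/2$. Since $n\nu\le2^{-s/2}\log p$, we have $(1+\nu)^n\le p^{1/4}$. Summing over $i$ gives

$$
\Pr(\mathcal L\cap\mathcal A\ne\emptyset)\le s(2p^{-1/4})^{1/2}\le2sp^{-1/8}.
$$

*(ii)* Fix the random seed of the algorithm, and answer every query by its mean under $P_0$. The resulting queries and list do not depend on the positions. This list meets $\mathcal A$ with probability at most $sp^{-1/2}$.

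Expand one of these queries as $\psi(x,y)=\sum_S\psi_S(y)\chi_S(x)$. Then $|\psi_S|\le1$ and $\sum_S\int\psi_S^2g_\emptyset\le1$. By (A.4), the error of our answer is

$$
\sum_{\emptyset\ne S\subseteq\mathcal A}\int\psi_Sg_S .
$$

By (A.5), the terms with $|S|\le D$ contribute at most $2^{0.29s}\nu\le\delta/2$ in absolute value. By the Cauchy–Schwarz inequality, the square of the remaining sum is at most

$$
2^s\sum_{S\subseteq\mathcal A,\ |S|>D}\int\psi_S^2g_\emptyset .
$$

Since $\Pr(S\subseteq\mathcal A)\le(s/p)^{|S|}$, this has mean at most $2^s(s/p)^{s/20}$. By Markov's inequality and a union bound, all $N$ answers are valid except with probability $2^{s+2}N\delta^{-2}(s/p)^{s/20}$. The result follows for the oracle that gives the $P_0$ answer when it is valid, and the true mean otherwise. ∎

### A.5. Proof of Theorem 3

We may assume $K\ge2$. Let $k$ be given by (SP), and put $s'=\lfloor(s-1)/k\rfloor$. For small enough $c_K$ we have

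$$
s'\ge\max\{40,s/(2k)\},\qquad\Delta\ge2^{-s'/4},\qquad c_K\Psi\le c\Psi(s',\Delta,\sigma).
$$

Apply Lemma 2 in dimension $s'$. For $u\in\{-1,1\}^{s'}$, define

$$
J_1(u,y)=W(u)\,g(y-f_1(u)),\qquad J_{-1}(u,y)=g(y-f_0(u)).
$$

*The models.* Divide the features into $s'$ blocks of size $p'=\lfloor p/(s'+1)\rfloor$ and a last block containing the rest. Choose a uniform $k$-subset $S_l$ of block $l$ for each $l\le s'$, and a uniform index $j^*$ in the last block. Put $u(x)=(\chi_{S_l}(x))_{l\le s'}$. Consider the law with density $J_{x_{j^*}}(u(x),y)$ with respect to the product of the uniform law and Lebesgue measure.

This is a model (2.1) with at most $ks'+1\le s$ active features. Its design density lies in $[1/2,3/2]$, so it belongs to $\mathcal M$. By (a), $j^*\in\mathcal A_\Delta$. We show that $\Pr(j^*\in\mathcal L)\to0$.

*Simulation from noisy parities.* Let $N_\beta$ be the operator on functions of $u$ that averages over independent flips of the coordinates, each with probability $\beta$. It preserves averages over $u$, and $N_\beta^{-1}$ tends to the identity as $\beta\to0$. The functions $(1+y^2)J_a(u,y)$ are bounded above and away from zero. Hence there is a $\beta\in(0,1/2)$, not depending on $p$, for which $\tilde J_a=N_\beta^{-1}J_a$ is nonnegative for $a=\pm1$.

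Given $s'$ independent sources of labeled examples in dimension $p'$, generate one observation as follows.

1. Draw $(a,\tilde u,y)$ from the density $\tilde J_a(\tilde u,y)$, taken with respect to the uniform law of $(a,\tilde u)$ and Lebesgue measure.
2. For each $l$, draw from source $l$ until the label equals $\tilde u_l$. Put that example's feature vector in block $l$.
3. Set $x_{j^*}=a$, and fill the rest of the last block with fair signs.

If source $l$ is a noisy parity on $S_l$, the vector chosen in Step 2 has density $1+(1-2\beta)\tilde u_l\chi_{S_l}(x)$. If all sources are of this kind, averaging over $\tilde u$ shows that the output has density $(N_\beta\tilde J_a)(u(x),y)=J_a(u(x),y)$, with $a=x_{j^*}$. This is exactly the model above.

*Random labels.* If all sources have independent labels, the output has density $\bar J_{x_{j^*}}(y)$, where $\bar J_a$ is the average of $J_a$ over $u$. By (c), $\bar J_1-\bar J_{-1}=\xi*g$. Let $Y$ have density $(\bar J_1+\bar J_{-1})/2$ under $P_0$. The density of the output with respect to $P_0$ has second moment

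$$
1+\int\frac{(\bar J_1-\bar J_{-1})^2}{2(\bar J_1+\bar J_{-1})}\le1+\nu .
$$

As before, $(1+\nu)^n\le p^{1/4}$. Lemma 3 gives $\Pr(j^*\in\mathcal L)=O(p^{-1/8})$ in this case.

*Comparison.* Replace the random sources by parity sources one at a time. Two consecutive experiments differ in a single source. A distinguisher for that source can choose $j^*$, simulate the other sources, run the screening algorithm, and report whether $j^*\in\mathcal L$.

Stopping each wait in Step 2 after $\lceil\log_2p\rceil$ draws changes probabilities by at most $s'n/p=o(1)$. The distinguisher then runs in time $O(p^K)$. By (SP), each replacement changes $\Pr(j^*\in\mathcal L)$ by $o(1)$. Since $s'$ is fixed, the proof is complete. ∎

### A.6. Proof of Proposition 2

Put $t=1/(1+\sigma)$ and $Z=e^{\mathrm itY}$. Minimize the sample mean of $|Z-\phi(\mathbf X_S)|^2$ over sets with $|S|=s$ and functions with $|\phi|\le1$. Every $S\supseteq\mathcal A$ attains the smallest population risk.

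If $j\in\mathcal A_\Delta$, then flipping $x_j$ changes $f$ by at least $\Delta$ at some configuration of the other active features. That configuration has probability at least $4^{-s}$. By overlap and (C3), any $S$ that omits $j$ has excess risk at least

$$
E\operatorname{Var}\{E(Z\mid\mathbf X)\mid\mathbf X_{-j}\}\ge c\,4^{-s}t^2\Delta^2 .
$$

Suppose that all the quantities $\Pr(\mathbf X_S=x)$ and $E\{Z\mathbb 1(\mathbf X_S=x)\}$ are estimated to within $\delta$. Then all risks are estimated to within $3\cdot2^s\delta$. There are at most $(2p)^s$ pairs $(S,x)$. Take $\delta$ to be a small multiple of $8^{-s}t^2\Delta^2$, and apply Hoeffding's inequality with a union bound. ∎
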